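# Censored regression with unbounded responses: failure of universal consistency and an exact criterion for strong uniform consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric estimators of a conditional mean from right censored data are usually truncated at a fixed point, and then do not converge to the mean. We ask whether this can be avoided when censoring is independent of the response given the covariate and follow-up is sufficient.

In general it cannot. No estimator is consistent for all laws with a uniform covariate, a constant regression function, infinitely differentiable conditional distributions, and a possibly unbounded response with a finite moment of any prescribed growth. Stone's universal consistency theorem therefore fails under covariate-dependent censoring.

We then give an exact criterion. It concerns a scalar covariate with density bounded below, conditional laws varying continuously in a convex class stable under stochastic decrease, and functionals that are continuous when a law and one given moment converge. Such a functional can be estimated consistently if and only if it is continuous for the Kolmogorov distance on that class, or the moduli of continuity allowed by the model are dominated by a single modulus. When estimation is possible, it is possible almost surely and uniformly in the covariate. We also prove a positive and a negative result for the mean under the heteroscedastic model.

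**KEY WORDS:** Artificial data points; Beran estimator; Nonparametric regression; Right censoring; Universal consistency.

## 1 Introduction

Let $Y$ be a positive response, $X$ a covariate and $C$ a censoring time which is independent of $Y$ given $X$. We observe $n$ independent copies of $(X,Z,\Delta)$, where $Z=Y\wedge C$ and $\Delta=I(Y\le C)$. A standard estimator of $E[\varphi(Y)|X=x]$ is a kernel weighted average of the artificial data points

$$\Gamma(z,\delta|x)=\delta\,\varphi(z)+(1-\delta)\,E[\varphi(Y)\mid Y>z,\,X=x], \tag{1.1}$$

in which the conditional expectation is computed from the Beran (1981) estimator. Heuchenne (2007) developed a strong uniform consistency theory for such averages. In both of its applications to censored data (Examples 2.2 and 2.3 there), the integrals stop at a fixed point inside the support. The limit is thus a truncated version of the quantity of interest.

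Two classical theorems suggest that this restriction is only technical. Without censoring, Stone (1977) showed that local averages estimate the regression function under every law with $E|Y|<\infty$. Without covariates, Stute and Wang (1993) showed that the Kaplan–Meier mean is strongly consistent whenever the mean is finite and follow-up is sufficient. We prove that the common generalization of these theorems is false, for every estimator, and we determine what must be added to recover consistency. The assumptions are listed in Section 2. The results are as follows.

1. Suppose that the conditional law of $Y$, of $C$ or of $(Z,\Delta)$ is continuous in $x$ at a known rate, however slow, up to an unknown constant. Then a data-driven truncation gives strong uniform consistency for the untruncated functional (Theorem 3.2). Under the heteroscedastic model, with such a rate for location and scale, the mean can be estimated when a fixed lower quantile is observable at each $x$ and follow-up is sufficient for the pooled residuals (Theorem 3.3).
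2. Without a known rate, the conditional mean has no consistent estimator. This holds among smooth, light-tailed laws with constant regression function. It also holds in the location model with continuous regression function (Theorem 4.3).
3. In the models of Theorem 4.4, consistency is possible exactly when a rate of continuity is known or the functional is robust in the sense of Hampel (1971).

The negative results rest on one mechanism. Take two finely interleaved groups, nearly all of whose remaining members die at about the same time. The first group is small and dies slightly earlier. The second is censored just before its deaths occur. The pooled data then show almost no mortality, and (1.1) hands the whole remaining mass to the few survivors of the first group. Every individual has a light tail, yet the data look like those of a homogeneous population with a very large mean.

**Earlier work.** Uniform consistency of the Beran estimator up to a fixed point is due to Dabrowska (1989). Escobar-Bach and Van Keilegom (2019) study it, for fixed $x$, up to the end of the censoring support. Distribution-free consistency is known for bounded responses; see Kohler, Máthé and Pintér (2002) and Chapter 26 of Györfi et al. (2002). Stute (1993) allows unbounded integrands, but does not allow the covariate to influence censoring in the above way. A growing truncation point goes back to Susarla and Van Ryzin (1980). The transfer of tail information is due to Van Keilegom and Akritas (1999), and Ding and Nan (2015) estimate the untruncated mean in a linear model.

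The closest negative results are those of Bahadur and Savage (1956) and Robins and Ritov (1997). They exclude inference that is *uniform* over a model, whereas we exclude consistency at *fixed* laws. The idea of hiding heterogeneity by random interleaving is taken from Ritov and Bickel (1990) and Robins and Ritov (1997). Building one bad law in infinitely many stages is familiar from slow-rate theorems such as that of Devroye (1982). We have not seen Proposition 4.1 or Theorems 4.3 and 4.4 elsewhere.

Section 3 contains the positive results, and Section 4 the negative results and the criterion. All proofs are in the appendix.

## 2 Examples and Assumptions

Throughout, $X\in[0,1]$, $Y\in(0,\infty)$ and $C\in(0,\infty]$. The conditional distribution functions of $Y$, $C$ and $Z$ are $F(t|x)$, $G(t|x)$ and $H(t|x)$, and $H_1(t|x)=P(Z\le t,\Delta=1|X=x)$. We write $\bar F=1-F$, $\|\cdot\|$ for the supremum norm, and $\|\cdot\|_T$ for the supremum over $(-\infty,T]$. The Lévy distance is

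$$d_L(F,F')=\inf\{h>0:\ F(t-h)-h\le F'(t)\le F(t+h)+h\ \text{ for all } t\}\le\|F-F'\|.$$

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ that vanishes at $0$ and only there.

Fix a continuous, nondecreasing, unbounded function $\psi:[0,\infty)\to[1,\infty)$. The target is $\theta(F(\cdot|x))$, where $\theta$ is a real functional of distribution functions on $[0,\infty)$ with $\int\psi\,dF<\infty$. We call $\theta$ *$\psi$-continuous* if $\theta(F_k)\to\theta(F)$ whenever $F_k\to F$ weakly and $\int\psi\,dF_k\to\int\psi\,dF$ (see Krätschmer, Schied and Zähle, 2014). We call $\theta$ *robust on* a class $\mathcal F$ if its restriction to $\mathcal F$ is continuous for $\|\cdot\|$.

### Example 2.1 (Location and scale functions)

The functionals of Heuchenne (2007) are built from

$$\theta(F)=\int_0^1F^{-1}(s)^p\,L(s)\,ds,\qquad p=1,2.$$

If $L\ge0$ is bounded and $\psi(y)\ge y^p$, then $\theta$ is $\psi$-continuous by Scheffé's lemma. It is robust on the class of all continuous $F$ with $\int\psi\,dF<\infty$ if and only if $L=0$ almost everywhere near $1$. Sufficiency follows from bounded convergence. For necessity, note that moving a mass $\eta$ beyond $M$ gives $\theta\ge M^p\int_{1-\eta}^1L$. In particular, the mean is not robust on that class. It is robust on $\{F:\int y^2dF\le M\}$ for each fixed $M$.

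### Example 2.2 (The heteroscedastic model)

Let $Y=m(X)+\sigma(X)\varepsilon$, with $\varepsilon$ independent of $X$ and $E|\varepsilon|<\infty$. Suppose that, for a modulus $\omega_0$,

$$|m(x)-m(x')|+|\sigma(x)-\sigma(x')|\le c\,\omega_0(|x-x'|)^2. \tag{2.1}$$

Markov's inequality gives $d_L(F(\cdot|x),F(\cdot|x'))\le c'\omega_0(|x-x'|)$, with no smoothness condition on the law of $\varepsilon$.

We use the following assumptions.

(B1) $X$ has a density on $[0,1]$ which is bounded away from zero.

(B2) $Y$ and $C$ are independent given $X$, and $F(t|x)$ and $G(t|x)$ are jointly continuous on $\mathbb R\times[0,1]$.

(B3) $G(t|x)<1$ whenever $F(t|x)<1$.

(B4) $x\mapsto\int\psi(t)\,dF(t|x)$ is finite and continuous.

(B5) $\theta$ is $\psi$-continuous.

(B6) $K$ is a symmetric probability density of bounded variation with support in $[-1,1]$, and $a_n=n^{-\gamma}$ with $0<\gamma<1/2$.

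(B7) For a known modulus $\omega_0$ and some unknown $c<\infty$, the Lévy distance between the values at $x$ and $x'$ is at most $c\,\omega_0(|x-x'|)$ for (i) $F$, or (ii) $G$, or (iii) both $H$ and $H_1$.

Assumption (B3) is the usual condition for identifying $F(\cdot|x)$. The choice $\omega_0(h)=1/\log(e^2/h)$ in (B7) or (2.1) covers all Hölder exponents at once.

## 3 Strong uniform consistency without a fixed truncation point

A kernel average estimates a local mixture, and within a mixture censoring is no longer independent of the response. The first result bounds this dependence by an observable quantity.

**Proposition 3.1** *Assume (B2). Let $\mu$ be a probability measure on an interval $N\subset[0,1]$, and let $H^\mu,H_1^\mu$ be the $\mu$-mixtures of $H(\cdot|u),H_1(\cdot|u)$. Suppose that one of the families (i)–(iii) in (B7) has Lévy diameter less than $h$ over $N$. Then there are mixtures $F^\circ$ of the $F(\cdot|u)$ and $G^\circ$ of the $G(\cdot|u)$, $u\in N$, such that the functions $H^\circ,H_1^\circ$ generated by independent $Y\sim F^\circ$ and $C\sim G^\circ$ satisfy*

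$$\|H^\mu-H^\circ\|_T\vee\|H_1^\mu-H_1^\circ\|_T\le B(T):=2h+\frac{\sup_t\{H^\mu(t+h)-H^\mu(t-h)\}}{\bar H^\mu(T+h)}$$

*for every $T$ with $\bar H^\mu(T+h)>0$.*

Let $W_i(x)=K((x-X_i)/a_n)/\sum_jK((x-X_j)/a_n)$, and put

$$\hat H(t|x)=\sum_iW_i(x)I(Z_i\le t),\qquad \hat H_1(t|x)=\sum_iW_i(x)I(Z_i\le t)\Delta_i .$$

The Beran estimator $\tilde F(\cdot|x)$ is the product-limit transform of this pair. With $h_n=\omega_0(a_n)^{1/2}$ and $e_n=a_n^{-1}n^{-1/2}\log n$, define

$$\hat r(x)=h_n+e_n+\sup_t\{\hat H(t+h_n|x)-\hat H(t-h_n|x)\},$$

$$\hat T(x)=\sup\{t\ge0:\ \psi(t)\le\hat r(x)^{-1/5},\ \ 1-\hat H(t+h_n|x)\ge\hat r(x)^{1/5}\},$$

where $\sup\emptyset=0$. The truncation point is thus selected by the modulus of continuity of a weighted average. Finally, let $\hat F(t|x)=\tilde F(t|x)$ for $t<\hat T(x)$ and $\hat F(t|x)=1$ otherwise. By self-consistency (Efron, 1967), $\int\varphi\,d\hat F(\cdot|x)$ is the weighted average of the estimated points (1.1) for the response $Y\wedge\hat T(x)$. Estimators may be defined arbitrarily when a denominator vanishes.

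**Theorem 3.2** *Assume (B1)–(B3) and (B6).*

*(i) For any choice of $\omega_0$, $\ \sup_x\|\hat F(\cdot|x)-F(\cdot|x)\|\to0$ a.s.*

*(ii) If (B4), (B5) and (B7) also hold, then*

$$\sup_{x\in[0,1]}|\theta(\hat F(\cdot|x))-\theta(F(\cdot|x))|\to0\quad\text{a.s.}$$

Under the heteroscedastic model, (B3) can be replaced by a weaker condition.

(B3′) (i) For a known $s_0\in(0,1/2)$, $G(F^{-1}(2s_0|x)|x)<1$ for all $x$. (ii) $P(C>m(X)+\sigma(X)t)>0$ whenever $P(\varepsilon>t)>0$.

If (ii) fails, the right tail of $\varepsilon$ can be changed without affecting the data, so the mean is not identified. After an affine change of $\varepsilon$, which preserves (2.1), we may suppose that

$$m(x)=\frac1{s_0}\int_0^{s_0}F^{-1}(s|x)\,ds,\qquad\sigma(x)=\int_0^{s_0}(2s-s_0)F^{-1}(s|x)\,ds .$$

Define $\hat m$ and $\hat\sigma$ by substituting $\hat F$ for $F$. Let $\hat H_\varepsilon$ be the empirical distribution function of the residuals $\hat E_i=(Z_i-\hat m(X_i))/\hat\sigma(X_i)$. Put $r=\sup_x\hat r(x)$ and

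$$r'=r+\sup_t\{\hat H_\varepsilon(t+r^{1/2})-\hat H_\varepsilon(t-r^{1/2})\},\qquad \hat T_\varepsilon=\sup\{t\le r'^{-1/4}:1-\hat H_\varepsilon(t)\ge r'^{1/4}\}.$$

Let $\hat\mu_\varepsilon$ be the mean of $\varepsilon\wedge\hat T_\varepsilon$ under the Kaplan–Meier estimator based on the $(\hat E_i,\Delta_i)$.

**Theorem 3.3** *In the model of Example 2.2, assume $\sigma>0$, (2.1), (B1), (B2), (B3′) and (B6). Then*

$$\sup_{x\in[0,1]}|\hat m(x)+\hat\sigma(x)\hat\mu_\varepsilon-E[Y|X=x]|\to0\quad\text{a.s.}$$

**Remark 3.4 (complete and missing data)** If there is no censoring, or if $G(\cdot|x)$ does not depend on $x$, then (B7)(ii) holds automatically. The same is true for responses missing at random with observation probability bounded below, since the complete cases form an uncensored sample satisfying (B1). In these cases every $\psi$-continuous functional can be estimated without any rate of continuity.

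**Remark 3.5 (smoothness assumptions)** Under (B1), assumption (A7)(iv) of Heuchenne (2007) makes $H$ and $H_1$ Lipschitz in $x$, uniformly in $t$. It therefore implies (B7)(iii).

## 4 Failure of universal consistency and the exact criterion

We need two preliminary results. Let $\mathbb T=\mathbb R/\mathbb Z$. A *loop* is a family $(V_s,U_s)_{s\in\mathbb T}$ of positive functions of $t$ that are $C^\infty$ in $(s,t)$, nonincreasing in $t$, and equal to $1$ for $t\le0$. Its *pooled pair* $(V^*,U^*)$ is defined by

$$R=\int_{\mathbb T}V_sU_s\,ds,\qquad \log V^*(t)=\int_0^t\frac{\int_{\mathbb T}U_s(y)V_s'(y)\,ds}{R(y)}\,dy,\qquad U^*=R/V^*. \tag{4.1}$$

Both functions are smooth, positive and nonincreasing. We have $V^*U^*=R$ and $U^*dV^*=\int U_s\,dV_s\,ds$. Computing $H$ and $H_1$ from these identities gives the following form of an observation of Tsiatis (1975).

*Pooling identity.* Let $\bar F$ and $\bar G$ be continuous, possibly defective, survival functions. Let $Y$ and $C$ be independent with survival functions $\bar FV_s$ and $\bar GU_s$. The average over $s$ of the laws of $(Z,\Delta)$ is the law generated by independent variables with survival functions $\bar FV^*$ and $\bar GU^*$.

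The next proposition says that survival can fall by an arbitrary factor for every $s$, while the pooled data show almost no fall.

**Proposition 4.1** *For all $v\in(0,1)$ and $\kappa>0$ there is a loop, constant in $t$ on $[1,\infty)$, such that*

$$V_s(1)=v\ \text{ for every } s,\qquad V^*(1)\ge e^{-\kappa}.$$

*It can be chosen with either one of the following further properties.*

*(a) $\int_0^1V_s(t)\,dt$ does not depend on $s$.*

*(b) $V_s(t)=V(t-a(s))$, where $a:\mathbb T\to[0,1]$ is smooth, $V(0)=1$ and $V(1)=v$.*

The second proposition spreads a loop over the covariate space so finely that a sample of size $n$ sees only its average.

**Proposition 4.2** *For each $k\ge1$ there is a random $C^\infty$ map $\Theta:[0,1]\to\mathbb T$, with Lipschitz constant at most an absolute constant times $k$, that has the following property. Let $X$ be uniform and let $\Pi_s(\cdot|x)$ be any Markov kernel for $(Z,\Delta)$. Let $P_\Theta$ and $P^*$ correspond to the conditional laws $\Pi_{\Theta(x)}(\cdot|x)$ and $\int\Pi_s(\cdot|x)\,ds$. Then every event $A$ determined by $n$ observations satisfies*

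$$|E\,P_\Theta(A)-P^*(A)|\le2n^2/k .$$

Now let $\psi(y)\ge y$, with $\psi$ growing as fast as we wish. Among the laws satisfying (B1)–(B4), consider those for which $X$ is uniform and $G(t|x)$ is $C^\infty$ in $(t,x)$ and everywhere less than $1$. We define two subclasses.

- $\mathcal M_1$: $F(t|x)$ is $C^\infty$ in $(t,x)$, and $E[Y|X=x]$ does not depend on $x$.
- $\mathcal M_2$: $Y=m(X)+\varepsilon$, where $m:[0,1]\to[0,1]$ is continuous and $\varepsilon$ is independent of $X$ with a $C^\infty$ distribution function.

**Theorem 4.3** *Let $\mathcal M$ be $\mathcal M_1$ or $\mathcal M_2$, and let $0<\pi\le1$. Suppose that the statistics $S_n$ satisfy*

$$\limsup_nP(S_n\ge E_PY-2)\ge\pi\quad\text{for every }P\in\mathcal M.$$

*Then there are a fixed $P\in\mathcal M$ and integers $n_1<n_2<\cdots$ such that*

$$\liminf_jP(S_{n_j}\ge j)\ge\pi .$$

*Consequently, no estimator of the regression function is weakly consistent for all $P\in\mathcal M$, whether at a given point, in Lebesgue measure or in any $L^p$. No estimator of $EY$ is weakly consistent for all $P\in\mathcal M$ either.*

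To state the criterion, let $\mathcal F$ be a nonempty convex class of continuous distribution functions with $F(0)=0$ and $\int\psi\,dF<\infty$. Assume that $\mathcal F$ is *stable under stochastic decrease*: if $F\in\mathcal F$ and $F'\ge F$ is a continuous distribution function with $F'(0)=0$, then $F'\in\mathcal F$.

Let $\Omega$ be a nonempty family of moduli. We call it *dominated* if there is a modulus $\omega_0$ such that $\omega(h)=O(\omega_0(h))$ as $h\to0$ for each $\omega\in\Omega$. The family of all Hölder moduli is dominated, and the family of all moduli is not.

Let $\mathcal P(\mathcal F,\Omega)$ be the set of laws satisfying (B1)–(B4) such that $F(\cdot|x)\in\mathcal F$ for all $x$ and

$$\|F(\cdot|x)-F(\cdot|x')\|+\|G(\cdot|x)-G(\cdot|x')\|\le c\,\omega(|x-x'|) \tag{4.2}$$

for some $\omega\in\Omega$ and $c<\infty$, both of which may depend on the law.

**Theorem 4.4** *Assume (B5), let $\mathcal F$ and $\Omega$ be as above, and fix $x_0\in[0,1]$. The following statements are equivalent.*

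*(a) Some estimator converges in probability to $\theta(F(\cdot|x_0))$ under every law in $\mathcal P(\mathcal F,\Omega)$.*

*(b) Some estimator converges to $\theta(F(\cdot|x))$, almost surely and uniformly in $x$, under every law in $\mathcal P(\mathcal F,\Omega)$.*

*(c) $\theta$ is robust on $\mathcal F$, or $\Omega$ is dominated.*

**Remark 4.5 (score functions)** Take the largest $\mathcal F$ and $\Omega$, so that only continuity in $x$ is assumed. A functional of Example 2.1 can then be estimated consistently if and only if its score function vanishes almost everywhere near $1$.

**Remark 4.6 (moment conditions)** Again let $\Omega$ contain all moduli. The conditional mean can be estimated if $E[Y^2|X=x]\le M$ for a known $M$. It cannot be estimated if the bound is finite but unknown.

**Remark 4.7 (scope)** For a law in $\mathcal M_1$, all derivatives of $F$ and $G$ are bounded below every fixed truncation point. Theorems 3.2 and 4.3 show that the uniformity of such bounds in $t$ is essential for the untruncated mean. The bad law in Theorem 4.3 depends on the estimator. We make no claim about rates of convergence.

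## Appendix: Proofs of main results

**Proof of Proposition 3.1.** Write $F_u=F(\cdot|u)$ and $G_u=G(\cdot|u)$. In case (i), for $u,u',w\in N$ and $t\le T$,

$$F_u(t)-F_{u'}(t)-2h\le F_w(t+h)-F_w(t-h).$$

Multiply by $\bar G_w(T+h)$ and integrate with respect to $\mu(dw)$. The right side becomes at most $H_1^\mu(t+h)-H_1^\mu(t-h)$, while $\int\bar G_w(T+h)\mu(dw)\ge\bar H^\mu(T+h)$. Hence

$$\|F_u-F_{u'}\|_T\le B(T),\qquad u,u'\in N. \tag{A.1}$$

In case (ii), exchanging $F$ and $G$ gives $\|G_u-G_{u'}\|_T\le B(T)$. In both cases let $F^\circ$ and $G^\circ$ be the $\mu$-mixtures. Then

$$\bar H^\mu-\bar H^\circ=\int(\bar F_u-\bar F^\circ)\bar G_u\,\mu(du)=\int\bar F_u(\bar G_u-\bar G^\circ)\,\mu(du),$$

$$(H_1^\mu-H_1^\circ)(t)=\int E[(F_u-F^\circ)(t\wedge C)|X=u]\,\mu(du)=\int\!\!\int_0^t(\bar G_u-\bar G^\circ)\,dF_u\,\mu(du).$$

The middle expressions settle case (i), and the last ones settle case (ii).

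In case (iii), take $(F^\circ,G^\circ)=(F_u,G_u)$ for any $u\in N$. Averaging the Lévy inequalities gives $H^\mu(t-h)-h\le H^\circ(t)\le H^\mu(t+h)+h$, and likewise for $H_1$. The increments of $H_1^\mu$ are at most those of $H^\mu$, so the bound follows. ∎

**Proof of Theorem 3.2.** We start with two standard facts. Let $\mu_x$ be the law with density proportional to $K((x-u)/a_n)f_X(u)$, where $f_X$ is the density of $X$.

By the Vapnik–Chervonenkis inequality and the Borel–Cantelli lemma, empirical frequencies converge a.s. at rate $(\log n/n)^{1/2}$, uniformly over the sets $\{X\in J,Z\le t,\Delta=\delta\}$ with $J$ a half-line. The kernel is a signed mixture of indicators of half-lines with finite total mass. Also $EK((x-X)/a_n)\ge a_n\inf f_X/2$ when $a_n\le1/2$. Therefore, almost surely,

$$\sup_x\|\hat H(\cdot|x)-H^{\mu_x}\|\vee\|\hat H_1(\cdot|x)-H_1^{\mu_x}\|=o(e_n). \tag{A.2}$$

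Second, let $(H,H_1)$ and $(H',H_1')$ be two pairs with $\bar H(T)\wedge\bar H'(T)\ge\rho>0$ whose components differ by at most $e$ on $(-\infty,T]$. Their product-limit transforms satisfy

$$\|F-F'\|_T\le6e/\rho^2. \tag{A.3}$$

Indeed, the cumulative hazards $\Lambda=\int dH_1/\bar H_-$ and $\Lambda'$ differ by at most $2e/\rho+e/\rho^2$. The Duhamel equation (Gill and Johansen, 1990) reads

$$F(t)-F'(t)=\int_{(-\infty,t]}\bar F(y-)\frac{\bar F'(t)}{\bar F'(y)}\,d(\Lambda-\Lambda')(y).$$

The integrand is a product of two monotone functions with values in $[0,1]$, hence a mixture of indicators of intervals. So the integral is at most $2\|\Lambda-\Lambda'\|_T$ in absolute value.

Work on the event where (A.2) holds. By (B2) and Pólya's theorem, $F(\cdot|x)$ and $H(\cdot|x)$ are continuous in $x$ for $\|\cdot\|$, and $H_1(\cdot|x)$ is continuous for each $\|\cdot\|_T$. Consequently

$$\sup_x\hat r(x)\to0. \tag{A.4}$$

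By compactness, it suffices to prove both assertions along arbitrary subsequences with $x_n\to x$.

(i) Let $F(t|x)<1$. By (B3), $\bar H(\cdot|x)$ is positive at $t$ and slightly beyond. Then (A.2) and (A.4) give $\hat T(x_n)>t$ eventually, and (A.3) gives $\hat F(t|x_n)\to F(t|x)$. Since $F(\cdot|x)$ is continuous, monotonicity yields $\|\hat F(\cdot|x_n)-F(\cdot|x)\|\to0$.

(ii) Put $\rho=\hat r(x_n)^{1/5}$. For large $n$, Proposition 3.1 applies to $\mu=\mu_{x_n}$ and $h=h_n$, because $c\,\omega_0(2a_n)\le2c\,h_n^2<h_n$. For $T<\hat T(x_n)$ we have

$$\bar H^\mu(T+h_n)\ge\rho-e_n\ge\rho/2,\qquad B(T)\le2\rho^5+6\rho^4 .$$

Thus $(\hat H,\hat H_1)(\cdot|x_n)$ is within $O(\rho^4)$ of $(H^\circ,H_1^\circ)$ on $(-\infty,T]$, and $\bar H^\circ(T)\ge\rho/2$. By (A.3), $|\tilde F(t|x_n)-F^\circ(t)|=O(\rho^2)$ uniformly in $t<\hat T(x_n)$.

Using $\int\psi\,dF=\psi(0)+\int_0^\infty\bar F\,d\psi$ and $\psi(\hat T(x_n))\le1/\rho$, we obtain

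$$\int\psi\,d\hat F(\cdot|x_n)\le\int\psi\,dF^\circ+O(\rho).$$

By (B4), the right side tends to $\int\psi\,dF(\cdot|x)$. Part (i) and Fatou's lemma give the matching lower limit. By (B5), $\theta(\hat F(\cdot|x_n))$ and $\theta(F(\cdot|x_n))$ both tend to $\theta(F(\cdot|x))$. ∎

**Proof of Theorem 3.3.** All statements below hold almost surely. Note that (A.2)–(A.4) did not use (B3).

The function $T_x=F^{-1}(2s_0|x)$ is continuous, and $\inf_x\bar H(T_x|x)>0$ by (B3′)(i). Hence $\hat T(x)>T_x$ for all $x$ when $n$ is large. By Example 2.2, case (i) of Proposition 3.1 applies, with $B(T_x)=O(r)$. Together with (A.1)–(A.3), this gives $\sup_x\|\hat F(\cdot|x)-F(\cdot|x)\|_{T_x}=O(r)$. Once $\hat F(T_x|x)\ge s_0$,

$$\int_0^{s_0}|\hat F^{-1}(s|x)-F^{-1}(s|x)|\,ds\le\int_0^{T_x}|\hat F(t|x)-F(t|x)|\,dt .$$

So $\hat m-m$ and $\hat\sigma-\sigma$ are uniformly $O(r)$.

Let $E_i=(Z_i-m(X_i))/\sigma(X_i)$. Its distribution function $H_\varepsilon$ is continuous. The $E_i$ and $\hat E_i$ are uniformly bounded below, and

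$$|\hat E_i-E_i|\le O(r)\,(1+|E_i|\wedge|\hat E_i|)$$

uniformly in $i$. It follows that $\|\hat H_\varepsilon-H_\varepsilon\|\to0$, and hence $r'\to0$.

For $t\le r^{-1/4}$ and large $n$, the indicators $I(E_i\le t)$ and $I(\hat E_i\le t)$ can differ only if $|\hat E_i-t|<r^{1/2}$. The empirical pair based on the $(E_i,\Delta_i)$ has error $O((\log n/n)^{1/2})=o(r)$. So the empirical pair based on the $(\hat E_i,\Delta_i)$ is within $O(r')$ of the true residual pair, up to $\hat T_\varepsilon$.

Since $\varepsilon$ is independent of $(X,C)$, the product-limit transform of the true pair is the distribution function of $\varepsilon$ wherever $\bar H_\varepsilon>0$. By (A.3), the Kaplan–Meier estimator has error $O(r'^{1/2})$ below $\hat T_\varepsilon$. Therefore $\hat\mu_\varepsilon$ differs by $O(r'^{1/4})$ from the value of $E(\varepsilon\wedge T)$ at $T=\hat T_\varepsilon$. By (B3′)(ii), $\hat T_\varepsilon$ is eventually at least any given $t$ with $P(\varepsilon>t)>0$. Hence $\hat\mu_\varepsilon\to E\varepsilon$. ∎

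**Proof of Proposition 4.1.** Fix a smooth nonincreasing function $\phi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $0<\alpha<1/6$, and let $I_0\subset I_1\subset I_2$ be concentric arcs of lengths $\alpha$, $2\alpha$ and $3\alpha$. Choose smooth functions $b:\mathbb T\to[0,1]$ and $a:\mathbb T\to[0,2]$ with

$$b=0\text{ on }I_0,\qquad b=1\text{ off }I_1,\qquad a=0\text{ on }I_1,\qquad a=2\text{ off }I_2 .$$

For $M\ge2$ and $\nu\in(0,1)$, put $p_s=a(s)/(a(s)+M)$ and

$$V_s(t)=v+(1-v)\{p_s\,\phi(t-1+M)+(1-p_s)\,\phi(t-1-a(s))\},$$

$$U_s(t)=1-(1-\nu)\,b(s)\{1-\phi(t-a(s))\}.$$

These functions vary only on $[1-M,4]$. We compute on that interval and afterwards map it affinely onto $[0,1]$, which does not change the total integral in (4.1). We have $V_s(4)=v$. The integral of the expression in braces in $V_s$ equals $\int_0^1\phi+(1-p_s)(a(s)+M)=\int_0^1\phi+M$, which proves (a).

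For $s\notin I_2$ and $t\le2$ we have $U_s(t)=1$ and $V_s(t)\ge1/2$. So $R\ge1/4$ on $(-\infty,2]$. The arc $I_0$ shows that $R\ge\alpha v$ everywhere. We now bound $\iint U_s|V_s'|R^{-1}\,dt\,ds$ in three parts.

- The first term of $V_s$ decreases before time $0$, by at most $2/M$. It contributes at most $8/M$.
- For $s\in I_1$, the second term decreases on $[1,2]$. These $s$ contribute at most $8\alpha$.
- For $s\notin I_1$, the second term decreases on $[1+a(s),2+a(s)]$, where $U_s=\nu$. These $s$ contribute at most $\nu/(\alpha v)$.

Choosing $M$, then $\alpha$, then $\nu$, we make the sum at most $\kappa$. For (b), take $p_s=0$ and use the interval $[0,4]$. The same bounds hold. ∎

**Proof of Proposition 4.2.** Let $\xi_0,\dots,\xi_k$ be independent and uniform on $[0,1)$, and let $d_l$ be the fractional part of $\xi_{l+1}-\xi_l$. With $\phi$ as above, set

$$\Theta(x)=\xi_l+d_l\{1-\phi(kx-l)\}\pmod 1,\qquad l/k\le x\le(l+1)/k .$$

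This is a $C^\infty$ map into $\mathbb T$, with Lipschitz constant at most $k\|\phi'\|$. Since $d_l$ is independent of $\xi_l$, each $\Theta(x)$ is uniform. Values at points that are pairwise more than $2/k$ apart involve disjoint sets of the $\xi_l$, so they are independent.

Given such a design $X_1,\dots,X_n$, the conditional laws of the data under $E\,P_\Theta$ and $P^*$ coincide. The remaining designs have probability at most $\binom n2\,4/k$. ∎

**Proof of Theorem 4.3.** Choose a $C^\infty$ distribution function $F_0$ with $F_0(0)=0$, $F_0<1$, hazard rate $\lambda_0>0$ on $(0,\infty)$, and $\int\psi(y+5)\,dF_0(y)<\infty$. Under (B2), dominated convergence shows that (B4) holds as soon as

$$\bar F(t|x)\le c\,\bar F_0(t-5)\quad\text{for some }c<\infty\text{ and all }t,x. \tag{A.5}$$

Under $P_0$, let $X$, $Y$ and $C$ be independent, with $Y$ and $C$ distributed as $F_0$. Put $n_0=1$.

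*Step 1: the recursion.* Given $P_{j-1}$ and $n_{j-1}$, Steps 2 and 3 provide conditional pairs $(F_{j,s},G_{j,s})$, $s\in\mathbb T$, with two properties.

(I) For all $s$ and $x$, the conditional law of $(Z,\Delta)$ is within $2^{-j}/n_{j-1}$ in total variation of its law under $P_{j-1}$.

(II) The average over $s$ of these laws is generated by some $P_j^*\in\mathcal M$ with $E_{P_j^*}Y\ge j+2$.

By hypothesis there is $n_j>n_{j-1}$ with $P_j^*(S_{n_j}\ge j)\ge\pi-1/j$. Apply Proposition 4.2 with $k\ge2jn_j^2$. For some realization $\Theta_j$, the law $P_j$ obtained by setting $s=\Theta_j(x)$ satisfies $P_j(S_{n_j}\ge j)\ge\pi-2/j$.

We shall see that the conditional distribution functions $F_j,G_j$ of $P_j$ converge pointwise to those of some $P\in\mathcal M$. Then (I) gives

$$P(S_{n_j}\ge j)\ge\pi-2/j-n_j\sum_{i>j}2^{-i}/n_{i-1}\ge\pi-2/j-2^{-j},$$

which is the first assertion.

Both constructions use the following objects. Take $t_j$ large, as specified below, and then $\ell_j\ge2$ with $e^{-1}\ell_j\bar F_0(t_j)\ge j+2$. The intervals $J_j=[t_j-1,t_j+\ell_j+1]\subset(0,\infty)$ are taken disjoint and increasing. Let $\beta_j:\mathbb R\to[0,1]$ be smooth, supported in $J_j$, and equal to $1$ on $[t_j,t_j+\ell_j]$. Put

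$$Q_j(t)=\exp\int_0^t\beta_j\lambda_0,\qquad v_j=1/Q_j(\infty).$$

The function $\bar F_0Q_j$ is nonincreasing, and on $[t_j,t_j+\ell_j]$ it equals a constant $c_j\ge\bar F_0(t_j)$. At stage $j$ we use the loop of Proposition 4.1 with $v=v_j$ and $\kappa=1$.

*Step 2: the class $\mathcal M_1$.* Use version (a) of the loop and set

$$\bar F_{j,s}(t|x)=\bar F_{j-1}(t|x)\,Q_j(t)\,V_s(t-t_j-1),\qquad\bar G_{j,s}(t|x)=\bar G_{j-1}(t|x)\,U_s(t-t_j-1).$$

The factor multiplying $\bar F_{j-1}$ equals $1$ outside $J_j$. By induction, $F_{j-1}(t|x)=F_0(t)$ for $t\ge t_j-1$. So $\bar F_{j,s}$ is a smooth survival function. It is at most $\bar F_0(t_j-1)$ on $[t_j-1,t_j+2]$ and at most $\bar F_0(t)$ afterwards. Hence, again by induction,

$$\bar F_{j,s}(t|x)\le\bar F_0(t-3)\quad\text{for all }t. \tag{A.6}$$

It depends on $s$ only on $[t_j+1,t_j+2]$, where it equals $c_jV_s(t-t_j-1)$. By (a), its integral depends on neither $s$ nor $x$.

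The law of the data is unchanged on $\{Z\le t_j-1\}$, so (I) holds once $\bar F_0(t_j-1)\le2^{-j}/n_{j-1}$.

By the pooling identity, $P_j^*$ is obtained by replacing $(V_s,U_s)$ with $(V^*,U^*)$. Its survival function is smooth and satisfies (A.5) with $c=1/v_j$. It differs from $\bar F_{j-1}$ only where neither depends on $x$, so its conditional mean is constant. Its value at $t_j+\ell_j$ is at least $e^{-1}c_j$, so that mean is at least $j+2$. This proves (II).

On a bounded range of $t$, only finitely many stages make any change. The limits $F$ and $G$ are therefore smooth, and $G<1$. By (A.6), (B4) holds and the conditional mean remains constant in the limit. Thus $P\in\mathcal M_1$.

*Step 3: the class $\mathcal M_2$.* Use version (b) of the loop. Start from $m_0=0$ and the error survival function $A_0=\bar F_0$. For $0<\delta_j\le2^{-j}$, set

$$A_j(y)=A_{j-1}(y)\,Q_j(y)\,V\Big(\frac{y-t_j-1}{\delta_j}\Big).$$

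As in Step 2, $A_j$ is a smooth survival function and $A_j(y)\le\bar F_0(y-3)$. With $y=t-m_{j-1}(x)$, put

$$\bar F_{j,s}(t|x)=A_j(y-\delta_ja(s)),\qquad\bar G_{j,s}(t|x)=\bar G_{j-1}(t|x)\,U_s\Big(\frac{y-t_j-1}{\delta_j}\Big).$$

Then $P_j$ is a location model with the smooth regression term $m_j=m_{j-1}+\delta_j\,a\circ\Theta_j$.

The passage from $P_{j-1}$ to this pair consists of a shift of the response by at most $\delta_j$, followed by changes on an event of probability at most $A_{j-1}(t_j-2)$. Translation is continuous in $L^1$, so (I) holds for $\delta_j$ small and $t_j$ large.

Apply the pooling identity to the loop formed by $\bar F_{j,s}$ and the new censoring factor, with $\bar F\equiv1$ and $\bar G=\bar G_{j-1}(\cdot|x)$. This loop depends on $x$ only through $y$. Hence $P_j^*$ is a location model with regression term $m_{j-1}$ and a smooth error survival function $A^*$. By (4.1):

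- for $y\le t_j+1$, $A^*(y)=\int A_j(y-\delta_ja(s))\,ds$, so $A^*(t_j+1)=c_j$;
- on $[t_j+1,t_j+\ell_j]$, $A^*(y)=c_jV^*((y-t_j-1)/\delta_j)\ge e^{-1}c_j$;
- for $y\ge t_j+2$, $A^*(y)$ is a constant multiple of $\int U_s(1)A_j(y-\delta_ja(s))\,ds$.

These formulas give (A.5) and (II).

The functions $m_j$ converge uniformly to a continuous $m$ with values in $[0,1]$. The functions $A_j$ and $G_j$ are eventually unchanged on each bounded time range. The limit satisfies (A.5), so $P\in\mathcal M_2$.

*Step 4: consequences.* In both classes, $|E[Y|X=x]-EY|\le1$ for all $x$. Given a consistent estimator of $EY$, or of the regression function at a point, let $S_n$ be that estimator. Given an estimator that is consistent in measure, let $S_n$ be its lower median under Lebesgue measure on $[0,1]$. In each case $P(|S_n-E_PY|\le2)\to1$ for all $P\in\mathcal M$. This contradicts the first assertion with $\pi=1$. ∎

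**Proof of Theorem 4.4.** Clearly (b) implies (a).

Assume (c). If $\Omega$ is dominated by $\omega_0$, then (b) follows from Theorem 3.2(ii). If $\theta$ is robust on $\mathcal F$, fix a sequence that is dense in $\mathcal F$ for $\|\cdot\|$. Let $\check F(\cdot|x)$ be its first term whose distance to $\hat F(\cdot|x)$ is within $1/n$ of the infimum. Then

$$\|\check F(\cdot|x)-F(\cdot|x)\|\le2\|\hat F(\cdot|x)-F(\cdot|x)\|+1/n .$$

Theorem 3.2(i), applied along sequences $x_n\to x$, shows that $\theta(\check F(\cdot|x))$ satisfies (b).

It remains to prove that (a) implies (c). Suppose that $\hat\theta_n$ satisfies (a) and that (c) fails. Then there are $F_0\in\mathcal F$ and $\zeta>0$ such that every $\|\cdot\|$-neighbourhood of $F_0$ contains some $F\in\mathcal F$ with $|\theta(F)-\theta(F_0)|>3\zeta$. Let $G_0$ be standard exponential, let $X$ be uniform, and put $\eta_j=2^{-j}$.

*Step 1: perturbations of $(F_0,G_0)$.* For each $j\ge1$, choose successively:

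- $t_j>0$ with $\bar F_0(t_j)+\bar G_0(t_j)\le\eta_j$;
- $F_j\in\mathcal F$ with $\psi(t_j+1)\|F_j-F_0\|\le\eta_j$ and $|\theta(F_j)-\theta(F_0)|>3\zeta$;
- $v_j\in(0,1)$ with $v_j\int\psi\,dF_j\le\eta_j$;
- $\kappa_j>0$ such that $e^{-\kappa_j}\bar F_j\le\bar F\le\bar F_j$ implies $|\theta(F)-\theta(F_j)|<\zeta$, which is possible by (B5).

Take the loop of Proposition 4.1 for $(v_j,\kappa_j)$. For $w\in[0,2]$, define

$$\bar F_{j,w,s}(t)=\{\bar F_0(t)+(w-1)_+(\bar F_j-\bar F_0)(t)\}\,V_s(t-t_j)^{w\wedge1},\qquad\bar G_{j,w,s}(t)=\bar G_0(t)\,U_s(t-t_j)^{w\wedge1}.$$

Convexity and stability give $F_{j,w,s}\in\mathcal F$. The pair equals $(F_0,G_0)$ at $w=0$, and it is Lipschitz in $(w,s)$, uniformly in $t$. Considering $t\le t_j$ and $t>t_j$ separately, we find

$$\|F_{j,w,s}-F_0\|+\|G_{j,w,s}-G_0\|\le2\eta_j. \tag{A.7}$$

Moreover, $\bar F_{j,w,s}\le\bar F_0+\|F_j-F_0\|$ on $[0,t_j+1]$, and $\bar F_{j,w,s}\le\bar F_0+v_j\bar F_j$ afterwards. Hence

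$$\int\psi\,dF_{j,w,s}\le\int\psi\,dF_0+2\eta_j. \tag{A.8}$$

Let $(F_{j,w}^*,G_{j,w}^*)$ be the pair obtained by pooling over $s$. By the pooling identity and (4.1), $F_{j,w}^*\in\mathcal F$ and $\bar F_{j,w}^*\le\bar F_0+\bar F_j$. This pair equals $(F_0,G_0)$ at $w=0$ and is Lipschitz in $w$, uniformly in $t$. At $w=2$ we have $\bar F_{j,2}^*=\bar F_j\,V^*(\cdot-t_j)$, so

$$|\theta(F_{j,2}^*)-\theta(F_0)|>2\zeta. \tag{A.9}$$

*Step 2: placement around $x_0$.* We shall choose radii $1=r_1>r_2>\cdots$ and integers $n_j,k_j$. Let the $\Theta_j$ be independent maps from Proposition 4.2 with $k=k_j$, and let $E$ denote expectation over them. Put

$$w_j^*(x)=2(1-|x-x_0|/r_j)_+,\qquad w_j(x)=w_j^*(x)\wedge2(|x-x_0|/r_{j+1}-1)_+ .$$

The function $w_j$ vanishes outside the ring $N_j=\{r_{j+1}<|x-x_0|<r_j\}$.

For a set $J$ of positive integers, let $P_J$ have the conditional pair with indices $(j,w_j(x),\Theta_j(x))$ when $x\in N_j$ and $j\in J$, and the pair $(F_0,G_0)$ elsewhere. For $J\subset\{1,\dots,j-1\}$, let $P_{J,j}^*$ agree with $P_J$, except that it has the pooled pair with indices $(j,w_j^*(x))$ when $|x-x_0|<r_j$.

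The law $P_{J,j}^*$ involves only $r_1,\dots,r_j$ and $\Theta_1,\dots,\Theta_{j-1}$. Its conditional pair is Lipschitz in $x$, so (4.2) holds for every modulus. It satisfies (B4) by dominated convergence. Hence $P_{J,j}^*\in\mathcal P(\mathcal F,\Omega)$.

Let $A_n=\{|\hat\theta_n-\theta(F_0)|>\zeta\}$. By (a), (A.9) and dominated convergence, we can choose $n_j>n_{j-1}$ (with $n_0=1$) such that

$$E\,P_{J,j}^*(A_{n_j})\ge1-\eta_j\quad\text{for each of the finitely many }J\subset\{1,\dots,j-1\}.$$

Then choose $k_j\ge2n_j^2/\eta_j$ and $r_{j+1}=(r_j/2)\wedge(\eta_j/(4n_j))$. This completes the recursion.

With probability at least $1-\eta_j$, none of $X_1,\dots,X_{n_j}$ lies within $2r_{j+1}$ of $x_0$. Outside that interval, $w_j=w_j^*$ and the later stages are absent. Apply Proposition 4.2 to $\Theta_j$, conditionally on the earlier maps. For every $J$, finite or infinite, we obtain

$$E\,P_J(A_{n_j})\ge1-3\eta_j\qquad\text{for all }j\in J. \tag{A.10}$$

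*Step 3: the choice of $J$.* Let $D_j\ge1$ be an increasing sequence such that, for $P_{\{j\}}$ and every realization of $\Theta_j$, the left side of (4.2) is at most $D_j|x-x'|$. Put $\tau_j=\eta_j/D_j$.

We claim that some $\omega\in\Omega$ satisfies $\omega(\tau_j)\ge\eta_j$ for infinitely many $j$. Otherwise, every $\omega\in\Omega$ would be bounded near $0$ by the step function equal to $\eta_j$ on $(\tau_{j+1},\tau_j]$ and to $\eta_1$ on $(\tau_1,1]$. This function tends to $0$ at $0$, so its least concave majorant is a modulus. That modulus would dominate $\Omega$, which we have excluded.

Fix such an $\omega$ and let $J=\{j:\omega(\tau_j)\ge\eta_j\}$. By concavity and monotonicity, $\eta_j\wedge D_jh\le\omega(h)$ for $j\in J$ and all $h$. Each point lies in at most one ring. Hence, by (A.7), the left side of (4.2) under $P_J$ is at most

$$2\sup_{j\in J}\{4\eta_j\wedge D_j|x-x'|\}\le8\,\omega(|x-x'|).$$

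Assumptions (B1)–(B3) hold. Assumption (B4) holds at $x\ne x_0$ by dominated convergence, and at $x_0$ by (A.7), (A.8) and Fatou's lemma. So $P_J\in\mathcal P(\mathcal F,\Omega)$ for every realization of the maps, and $F(\cdot|x_0)=F_0$.

By (a) and dominated convergence, $E\,P_J(A_n)\to0$. Since $J$ is infinite, this contradicts (A.10). ∎
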